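\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\F}{\mathcal F}
\newcommand{\Tp}{\mathcal T^p}
\newcommand{\Op}{\mathcal O}
\newcommand{\Q}{\mathcal Q}
\newcommand{\sE}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Stopping Regions and Traps in the General Predictable Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only predictable stopping times are allowed, one cannot simply stop as soon as the reward comes close to the value. For any nonnegative reward family with finite value on a finite horizon, we construct one predictable set whose entrance times are predictable and earn a prescribed fraction $\alpha<1$ of the value from every starting time. One can take $\alpha=1$ if each starting time admits an optimal time. We then ask whether, for a Hunt process and Borel rewards with finite value, the set can be chosen in the state space. When the landing points of the jumps have dominated laws, this is possible for all rewards and discount rates if and only if the process never jumps into what we call a trap. With a reference measure, this means that no point regular for itself is reached by a jump with positive probability. Under the same domination, randomizing by local time on a trap always gives a stationary rule. Without domination, even space-time regions can fail.
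\end{abstract}

\section{Introduction}

In the classical theory, an optimal stopping problem is solved by a region: one stops on entering the set where the reward is equal, or close, to the value. This principle goes back to Dynkin \cite{Dy} for Markov processes, and to Maingueneau \cite{Ma} and El Karoui \cite{EK} in the general theory of processes. Kobylanski and Quenez \cite{KQ} extended it to rewards given by families of random variables. It rests on right upper semicontinuity of the reward, and on the freedom to stop at an entrance time.

That freedom is lost in the predictable framework, which appears in \cite{DL,EK} and was developed for reward families by Bouhadou and Ouknine \cite{BO}. There the value at a predictable time $S$ is
\begin{equation}\label{value}
V_p(S):=\esssup_{\tau\in\Tp_S}E[\phi(\tau)\,|\,\F_{S^-}],
\end{equation}
where $\Tp_S$ is the set of predictable times $\tau\ge S$. The last section of \cite{BO} examines the difficulties raised by Maingueneau's times
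\[
\tau^\alpha(S):=\essinf\{\tau\in\Tp_S:\ \alpha V_p(\tau)\le\phi(\tau)\}.
\]
For instance, let $\sigma$ be an exponential time in its own filtration, let $T$ be the horizon, and let $\phi_t=\one_{\{t>\sigma\}}$. Then $\tau^\alpha(0)=\sigma\wedge T$. This time is not predictable, and it earns nothing.

The usual remedy is to enlarge the class of strategies to El Karoui's divided stopping times; see Bank and Besslich \cite{BB} and, for nonlinear expectations, Elmansouri, Ouknine and Ouknine \cite{EOO}. Nearly optimal predictable times do exist for each fixed $S$, by the definition of the value, but they need not fit together into one rule. To our knowledge, it was not known whether a predictable problem can be solved by a region, nor whether a Markovian predictable problem has a Markovian solution.

The first part of this paper answers the first question, in an arbitrary filtration. For every nonnegative reward family with finite value on $[0,T]$ and every $\alpha<1$, one predictable set has predictable entrance times that earn at least $\alpha V_p(S)$ from every $S$ (Theorem \ref{thm-alpha}). If an optimal time exists for every $S$, one set is optimal for all of them (Theorem \ref{thm-exact}). The reward need not be semicontinuous, uniformly integrable, or given by a process.

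The second part treats Hunt processes and Borel rewards with finite value, and here the answer depends on the process. A \emph{trap} is a set from each point of which the process returns at once to that point, before seeing any other point of the set. Suppose that the laws of the landing points of the jumps are dominated by one measure. Our main result, Theorem \ref{thm-criterion}, says that regions of the state space solve all predictable problems, up to a factor $\alpha$ and from all starting points, if and only if the process never jumps into a trap. For Brownian motion reset to the origin at Poisson times, for example, they do so in dimension at least two and do not in dimension one. When they fail, a stationary rule still exists, provided that it is randomized by local time on a trap (Theorem \ref{thm-markov}). Proposition \ref{counter} shows that the criterion is no longer sufficient without domination.

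In discrete time, the analogous questions concern persistently $\varepsilon$-optimal strategies \cite{DS} and stationary strategies. The latter are adequate on countable spaces by a theorem of Ornstein \cite{Or}, from whom we take the multiplicative form of the estimates, but not on Borel spaces \cite{BR}. Our basic device is a sieve: we list the opportunities to stop, and keep one only if those already kept do not nearly match it. In Section \ref{sec-markov} it is iterated along nested partitions, as in proofs of Choquet's capacitability theorem. The idea of replacing a set by a null subset that is almost as easy to hit is found in Mokobodzki \cite{Mo} and in Hansen and Netuka \cite{HN}. Randomization by local times is familiar from stopping games \cite{DGM}.

\medskip
\noindent\textbf{Notation and terminology:}
In Sections \ref{sec-form} and \ref{sec-reg}, $(\Omega,(\F_t)_{t\in[0,T]},P)$ satisfies the usual conditions, $T$ is finite and $\F_{0^-}=\F_0$. Quasi-left continuity is not assumed. The elements of $\Tp_S$ take values in $[0,T]$. The one-sided limits of a process $U$ are $U_+$ and $U_-$. Relations between processes hold up to evanescent sets. A set of times \emph{accumulates at $t+$} if it contains a sequence strictly decreasing to $t$. We use the section theorems of \cite[Ch.~IV]{DM} freely.

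\section{Formulation}\label{sec-form}

\begin{definition}
A family $\phi=(\phi(\tau),\ \tau\in\Tp_0)$ is \emph{admissible} if each $\phi(\tau)$ is nonnegative and $\F_{\tau^-}$-measurable, and $\phi(\tau)=\phi(\tau')$ a.s.\ on $\{\tau=\tau'\}$.
\end{definition}

All reward families are assumed admissible, with $\sup_\tau E[\phi(\tau)]<\infty$. By \cite[Section 2]{BO}, the family \eqref{value} is the smallest predictable supermartingale system above $\phi$, and $E[V_p(S)]=\sup_{\tau\in\Tp_S}E[\phi(\tau)]$. We recall the following results from \cite{DL}, \cite[Propositions 2.26 and 2.28]{BB} and \cite[Ch.~IV and VI.18]{DM}.

\begin{theorem}\label{recall}
\begin{enumerate}
\item A nonnegative integrable predictable supermartingale system is aggregated by a predictable process $U$, called a predictable strong supermartingale. Its paths have finite one-sided limits, $U_+$ is a càdlàg supermartingale, and $U\le U_-$.
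\item The limit of an increasing sequence of nonnegative càdlàg supermartingales is a.s.\ right continuous.
\item The début of a predictable set is predictable if it belongs to the set whenever it is finite. A predictable set with finite sections is a countable union of graphs of predictable times.
\end{enumerate}
\end{theorem}

The path properties are stated in \cite{BB} for processes of class (D). They follow in general by considering $U\wedge n$, since the section theorem gives $P(\sup_tU_t>n)\le E[U_0]/n$. A nonnegative càdlàg supermartingale stays at zero once it gets there. Together with $U\le U_-$, this gives
\begin{equation}\label{zero}
U_{t+}=0\quad\Longrightarrow\quad U_s=0\ \text{ for all }s>t.
\end{equation}

The process that aggregates the value family of a reward is called its \emph{value process}. That of $\phi$ is denoted by $V$. For a predictable set $H$, we write $\phi\one_H$ for the family $(\phi(\tau)\one_H(\tau))$.

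\begin{definition}
A \emph{stopping region} is a predictable set $\Gamma$ whose sections a.s.\ contain $T$ and are closed under decreasing limits. Its entrance times
\[
D_\Gamma(S):=\min\{t\ge S:\ t\in\Gamma\},\qquad S\in\Tp_0,
\]
are predictable by Theorem \ref{recall}. The region is \emph{$\alpha$-optimal} if
\[
E[\phi(D_\Gamma(S))\,|\,\F_{S^-}]\ge\alpha V_p(S)\quad\text{a.s., for all }S\in\Tp_0 .
\]
\end{definition}

Such a rule is time consistent, since $D_\Gamma(S')=D_\Gamma(S)$ on $\{S\le S'\le D_\Gamma(S)\}$. The next lemma is the part of Maingueneau's method that survives; compare \cite[Section 4]{BO}.

\begin{lemma}\label{maing}
For $\beta\in\,]0,1[$, the family $\psi(\tau):=\phi(\tau)\one_{\{\beta V_\tau\le\phi(\tau)\}}$ has value process $V$.
\end{lemma}

\begin{proof}
For $\tau\in\Tp_S$,
\[
0\le E[\phi(\tau)-\psi(\tau)]\le\frac{\beta}{1-\beta}E[V_\tau-\phi(\tau)]\le\frac{\beta}{1-\beta}\big(E[V_S]-E[\phi(\tau)]\big).
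\]
The right side tends to $0$ along an optimizing sequence. So the value of $\psi$ at $S$, which is at most $V_S$, has the same expectation as $V_S$.
\end{proof}

\begin{lemma}\label{countable}
Let $\psi$ have value process $V$. There is a sequence $(\theta_n)_{n\ge1}$ in $\Tp_0$ such that, if $H$ is the union of their graphs, $\psi\one_H$ has value process $V$.
\end{lemma}

\begin{proof}
First collect optimizing sequences for $E[V_q]$, with $q$ rational or equal to $T$. The resulting value process $W$ satisfies $W\le V$ and $W_q=V_q$. Hence the one-sided limits of $V-W$ vanish, and each set $\{V-W>1/k\}$ has finite sections. So $\{W<V\}$ is covered by the graphs of countably many predictable times $\rho_j$. Now add optimizing sequences for all the $E[V_{\rho_j}]$. The new value process lies between $W$ and $V$ and agrees with $V$ at each $\rho_j$. It is therefore $V$.
\end{proof}

\section{Stopping regions and predictable value function}\label{sec-reg}

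We begin with the sieve in its simplest form.

\begin{proposition}\label{sieve}
Let $\psi$ have value process $V$, and let $\beta\in\,]0,1[$. There is a stopping region $\Gamma$ with well-ordered sections such that, for all $S\in\Tp_0$,
\[
\psi(D_\Gamma(S))>0\ \text{ on }\{D_\Gamma(S)<T\},\qquad E[V_{D_\Gamma(S)}\,|\,\F_{S^-}]\ge\beta V_S .
\]
\end{proposition}

\begin{proof}
Take $(\theta_n)$ and $H$ from Lemma \ref{countable}. We define predictable sets $H_n$, starting from $H_0=\emptyset$, and write $U^n$ for the value process of $\psi\one_{H_n}$. The set $H_n$ is obtained from $H_{n-1}$ by adding the graph of $\theta_n$ on the event
\[
\{U^{n-1}_{\theta_n}<\beta\psi(\theta_n)\}\in\F_{\theta_n^-}.
\]
Put $H_\infty=\bigcup_nH_n$ and $U=\sup_nU^n$. By monotone convergence, $U$ is a predictable strong supermartingale, and $U\le V$. Whether or not $\theta_n$ is kept, $U_{\theta_n}\ge\beta\psi(\theta_n)$. So $U$ dominates $\beta\psi\one_H$, and hence $U\ge\beta V$. Where $\theta_n$ is kept, $\psi(\theta_n)\le U_{\theta_n}$. Therefore
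\begin{equation}\label{gap}
U^m<\beta U\quad\text{on }H_\infty\setminus H_m,\qquad m\ge0 .
\end{equation}

By Theorem \ref{recall}, $\sup_mU^m_+$ is right continuous. Along almost every path it agrees with $U$ outside a countable set, so it equals $U_+$. Suppose that a section of $H_\infty$ accumulates at $t+$. The sections of $H_m$ are finite, so \eqref{gap} gives $U^m_{t+}\le\beta U_{t+}$ for every $m$. Hence $U_{t+}\le\beta U_{t+}$, that is, $U_{t+}=0$. By \eqref{zero}, $U$ vanishes after $t$, which contradicts \eqref{gap} for $m=0$.

Thus the set $\Gamma$ obtained by adding $T$ to $H_\infty$ has well-ordered sections. The first assertion holds because $\psi(\theta_n)>0$ where $\theta_n$ is kept. For $\tau\in\Tp_S$ we have $\psi(\tau)\one_{H_n}(\tau)\le V_{\tau\vee D_\Gamma(S)}$, so $U^n_S\le E[V_{D_\Gamma(S)}|\F_{S^-}]$. Letting $n\to\infty$ gives the second assertion.
\end{proof}

\begin{theorem}\label{thm-alpha}
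Let $\phi$ be an admissible family with $\sup_\tau E[\phi(\tau)]<\infty$. For every $\alpha\in\,]0,1[$ there is an $\alpha$-optimal stopping region with well-ordered sections.
\end{theorem}

\begin{proof}
Apply Proposition \ref{sieve} to the family of Lemma \ref{maing}, with $\beta=\sqrt\alpha$, and put $D=D_\Gamma(S)$. Then $\phi(D)\ge\beta V_D$ on $\{D<T\}$, and $\phi(T)=V_T$. Hence $E[\phi(D)|\F_{S^-}]\ge\beta^2V_S$.
\end{proof}

We turn to $\alpha=1$. Let $\Op(S)$ be the set of $\tau\in\Tp_S$ with $E[\phi(\tau)]=E[V_S]$. This is equivalent to $\phi(\tau)=V_\tau$ and $E[V_\tau]=E[V_S]$. In the spirit of the maximal times of \cite{KQ,BO}, put $\bar\tau(S):=\esssup\Op(S)$.

\begin{lemma}\label{slack}
Suppose that $\Op(S)\ne\emptyset$ for every $S\in\Tp_0$.
\begin{enumerate}
\item $\bar\tau(S)$ is the limit of a nondecreasing sequence $(\tau_n)$ in $\Op(S)$. In particular, it is predictable.
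\item There is a predictable process $\ell$, with values in $[0,T]$ and with one-sided limits, such that $\ell_S=E[\bar\tau(S)-S\,|\,\F_{S^-}]$ for all $S$. Moreover $\{\ell_S=0\}=\{\bar\tau(S)=S\}$ and $\ell_{\tau_n}\to0$ a.s.
\item Almost surely, for all $t<T$, $\ell_{t+}=0$ implies $\ell_t=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S\le S'$, $\tau\in\Op(S)$ and $\tau'\in\Op(S')$. Let $G$ be $\{\tau'\le\tau\}$ or $\{S'\le\tau\}$; both events are in $\F_{(\tau\wedge\tau')^-}$. Exchanging $\tau$ and $\tau'$ on $G$ gives an element of $\Tp_S$ and an element of $\Tp_{S'}$ with the same total expected reward as before. So both are optimal. The first choice of $G$ shows that $\tau\vee\tau'\in\Op(S')$, which for $S=S'$ gives assertion 1. The two choices together show that
\begin{equation}\label{mono}
\bar\tau(S)\le\bar\tau(S'),\quad\text{with equality on }\{S'\le\tau\}.
\end{equation}

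For arbitrary $S$ and $S'$, comparison with $S\wedge S'$ now gives $\bar\tau(S)\le\bar\tau(S')$ on $\{S\le S'\}$. Hence $E[T-\bar\tau(S)|\F_{S^-}]$ is a predictable supermartingale system. Let $\Pi$ aggregate it, and set $\ell_t=T-t-\Pi_t$. Since $\{\bar\tau(S)=S\}\in\F_{S^-}$, this event equals $\{\ell_S=0\}$. By \eqref{mono}, $\bar\tau(\tau_n)=\bar\tau(S)$, so $E[\ell_{\tau_n}]\to0$. As $\ell_{\tau_n}$ converges a.s., assertion 2 follows.

If assertion 3 fails, there is a stopping time $\rho$, finite with positive probability, such that $\rho<T$ and $\ell_{\rho+}=0<\ell_\rho$ on $\{\rho<\infty\}$. The times $\rho_n=(\rho+1/n)\wedge T$ are predictable, and
\[
E[\bar\tau(\rho_n)-\rho_n;\ \rho<\infty]=E[\ell_{\rho_n};\ \rho<\infty]\to0 .
\]
So $\bar\tau(S)\le\rho$ on $\{S\le\rho\}$, for every $S\in\Tp_0$. In particular $\ell_S=0$ on $\{S=\rho\}$, which forces $P(S=\rho)=0$. Since $\{\ell\ne\ell_-\}$ is a countable union of predictable graphs, $\ell_{\rho-}=\ell_\rho>0$ on $\{\rho<\infty\}$. But for every rational $q<\rho<\infty$ we have $\bar\tau(q)<\rho$, and assertion 2 shows that $\ell$ has infimum $0$ on $[q,\rho[$. This is a contradiction.
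\end{proof}

\begin{theorem}\label{thm-exact}
Let $\phi$ be an admissible family with $\sup_\tau E[\phi(\tau)]<\infty$. There is a $1$-optimal stopping region if and only if every $S\in\Tp_0$ admits an optimal predictable time.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. Under the hypothesis, the family $\phi(\tau)\one_{\{\phi(\tau)=V_\tau\}}$ has value process $V$. Let $\Gamma_k$, $k\ge1$, be the regions given for it by Proposition \ref{sieve}, with constants $\beta_k\uparrow1$. Set
\[
\Gamma:=\{\ell=0\}\cup\bigcup_{k\ge1}\big(\Gamma_k\cap\{\ell\le T/k\}\big).
\]
No $\Gamma_k$ accumulates from the right. So if $\Gamma$ accumulates at $t+$, then $\ell_{t+}=0$, and $t\in\Gamma$ by Lemma \ref{slack}. Thus $\Gamma$ is a stopping region.

Fix $S$ and put $D=D_\Gamma(S)$. On $\{D\in\Gamma_k\}$ we have $\phi(D)=V_D$. The same holds on $\{\ell_D=0\}$, where every element of $\Op(D)$ equals $D$. It remains to show that $E[V_D]=E[V_S]$.

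Take $\tau_n\uparrow\bar\tau(S)$ in $\Op(S)$, and let $S_n=\tau_n\wedge D$ and $\rho=\lim S_n$. Then $E[V_{S_n}]=E[V_S]$. Since $\Gamma_1\subset\Gamma$, we have $D_{\Gamma_1}(S_n)\ge D$, so $\beta_1V_{S_n}\le E[V_D|\F_{S_n^-}]$. Hence $(V_{S_n})$ is uniformly integrable.

We claim that $\lim V_{S_n}\le V_\rho$. This is clear outside $G=\{S_n<\rho\text{ for all }n\}$. On $G$ we have $S_n=\tau_n$, so $\ell_{\rho-}=0$. As $\Gamma$ does not meet $[S,\rho[$, each $\Gamma_k$ misses a left neighbourhood of $\rho$. In other words, for fixed $k$,
\[
G\subset\bigcup_m\{\eta_m\ge\rho\},\qquad\text{where }\eta_m:=D_{\Gamma_k}(S_m).
\]
For $n\ge m$, on $\{\eta_m\ge S_n\}$ we have $D_{\Gamma_k}(S_n)=\eta_m$, and therefore $\beta_kV_{S_n}\le E[V_{\eta_m}|\F_{S_n^-}]$. Since $\bigvee_n\F_{S_n^-}=\F_{\rho^-}$,
\[
\beta_k\lim_nV_{S_n}\le E[V_{\eta_m}|\F_{\rho^-}]\le V_\rho\quad\text{on }\{\eta_m\ge\rho\}.
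\]
Letting $k\to\infty$ proves the claim.

It follows that $E[V_\rho]=E[V_S]$. So $\Op(\rho)\subset\Op(S)$ and $\bar\tau(\rho)\le\bar\tau(S)$. On $\{\rho<D\}$ we have $\rho=\bar\tau(S)$, hence $\ell_\rho=0$ and $\rho\in\Gamma$, which is impossible. Thus $\rho=D$.
\end{proof}

\section{Regularity and Markovian value function}\label{sec-markov}

From now on $X$ is a Hunt process on a metrizable Lusin space $\sE$, realized on the space of càdlàg paths, with $x\mapsto P_x$ Borel. The shifts are denoted by $\vartheta_t$. Under $P_x$ we use the usual augmentation of the natural filtration. The horizon is infinite, rewards vanish at time $\infty$, and a cemetery counts as an ordinary state. A finite horizon is recovered by adding time as a coordinate.

Put $Z_t=X_{t-}$ and $Z_0=X_0$. By quasi-left continuity, $Z_\tau=X_\tau$ a.s.\ at every predictable time $\tau$. The word \emph{visit} always refers to $Z$.

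\begin{definition}
A point $x$ is \emph{regular} for a nearly Borel set $A$ if, $P_x$-a.s., the visits to $A$ accumulate at $0+$. The set of such points is $A^r$.
\end{definition}

For $A=\{x\}$ this is the usual notion of a point regular for itself. Let $S$ be a stopping time. By the strong Markov property and the zero-one law, a.s.\ on $\{S<\infty\}$, the visits to $A$ accumulate at $S+$ if and only if $X_S\in A^r$. The same holds with $A\setminus\{X_S\}$ in place of $A$.

If $f$ is nearly Borel, $f(Z)$ is predictable: by the section theorem, a Borel set avoided by $X$ is avoided by $Z$. A $\lambda$-excessive function $u$ is nearly Borel and $u(X)$ is right continuous \cite{BG,Sh}. If $u$ is finite, $e^{-\lambda t}u(Z_t)$ is a predictable strong supermartingale, and it differs from $e^{-\lambda t}u(X_t)$ at countably many times only. So Theorem \ref{recall} gives, a.s.\ for all $t$,
\begin{equation}\label{limits}
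\lim_{s\downarrow t}u(Z_s)=u(X_t),\qquad u(Z_t)\le\lim_{s\uparrow t}u(Z_s).
\end{equation}

For $\lambda\ge0$ and nearly Borel $f\ge0$, the strict value function and the value function are
\[
R_\lambda f(x):=\sup\{E_x[e^{-\lambda\tau}f(X_\tau)]:\ \tau>0\text{ predictable}\},\qquad \bar R_\lambda f:=f\vee R_\lambda f .
\]
The analogue of the next lemma for ordinary stopping times is classical; see Mertens \cite{Me} and \cite{EK}.

\begin{lemma}\label{dpp}
\begin{enumerate}
\item For every $x$ and every stopping time $S$,
\[
e^{-\lambda S}R_\lambda f(X_S)=\esssup_{\tau\text{ predictable}}E_x[e^{-\lambda\tau}f(X_\tau)\one_{\{\tau>S\}}\,|\,\F_S].
\]
\item $R_\lambda f$ is $\lambda$-excessive.
\item If $\bar R_\lambda f$ is finite, then $W_t=e^{-\lambda t}\bar R_\lambda f(Z_t)$ is a predictable strong supermartingale under each $P_x$, and $W_{t+}=e^{-\lambda t}R_\lambda f(X_t)$.
\end{enumerate}
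\end{lemma}

\begin{proof}
We first code the predictable times. For each rational $q$, fix a countable algebra generating $\sigma(X_s,\,s\le q)$, increasing with $q$. Let $(\sigma_k)$ list the stopping times that take finitely many values, all rational or infinite, and have their level sets in these algebras. Under any law, every stopping time is an a.s.\ limit of such times. For $\kappa\in\mathbb N^{\mathbb N\times\mathbb N}$ put
\[
\rho_n=\limsup_j\sigma_{\kappa(n,j)},\qquad\rho=\sup_n\rho_n,\qquad
\tau_\kappa=\begin{cases}\rho&\text{if }\rho_n<\rho\text{ for all }n,\\ \infty&\text{otherwise.}\end{cases}
\]
The graph of $\tau_\kappa$ is $\bigcap_n\,]\rho_n,\rho]$, so $\tau_\kappa$ is predictable and positive. Conversely, every positive predictable time is announced, and so is a.s.\ equal to some $\tau_\kappa$.

Let $f$ be Borel. Then $(x,\kappa)\mapsto E_x[e^{-\lambda\tau_\kappa}f(X_{\tau_\kappa})]$ is Borel, and its supremum over $\kappa$ is $R_\lambda f(x)$. Hence $R_\lambda f$ is universally measurable, and the Jankov--von Neumann theorem \cite[18.1]{Ke} gives universally measurable maps $\kappa_n(x)$ along which the supremum is approached. The time $S+\tau_{\kappa_n(X_S)}\circ\vartheta_S$ is built from stopping times by the recipe above, so it is predictable. With the strong Markov property this gives the inequality $\le$ in assertion 1.

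For the converse, freeze $S$ and the path before $S$. The $(\sigma_k-S)^+$ become stopping times of the shifted path. The recipe turns them into a positive predictable time, equal to $\tau_\kappa-S$ on $\{\tau_\kappa>S\}$ and to $\infty$ elsewhere. The strong Markov property now gives $\ge$.

If $f$ is only nearly Borel and $\nu$ is any law, take a Borel $f'\le f$ with $f'(X)=f(X)$ $P_\nu$-a.s. Then $R_\lambda f'=R_\lambda f$ $\nu$-a.e., and the preceding conclusions extend to $f$.

If $\tau$ is predictable and $G\in\F_S$, the restriction of $\tau$ to $G\cap\{\tau>S\}$ is predictable. So the times in assertion 1 can be pasted along countable $\F_S$-partitions. In particular the family is directed upwards, and
\[
E_x[e^{-\lambda t}R_\lambda f(X_t)]=\sup_\tau E_x[e^{-\lambda\tau}f(X_\tau);\ \tau>t].
\]
This increases to $R_\lambda f(x)$ as $t\downarrow0$, which proves assertion 2.

For predictable $S$, one may stop at $S$ on $\{f(Z_S)\ge R_\lambda f(Z_S)\}$. Thus $W_S$ is the essential supremum of the directed family $E_x[e^{-\lambda\tau}f(X_\tau)|\F_S]$, over predictable $\tau\ge S$, and $W$ is a predictable strong supermartingale. By \eqref{limits}, $W_{t+}\ge e^{-\lambda t}R_\lambda f(X_t)$. By Fatou's lemma and the last display, the two sides have the same expectation. Both are right continuous, so they are indistinguishable.
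\end{proof}

Fix a Borel reward $g\ge0$ and a discount rate $r\ge0$. The predictable value function is
\[
v(x):=\sup_{\tau\text{ predictable}}E_x[e^{-r\tau}g(X_\tau)]=\bar R_rg(x).
\]
The following proposition is the main step. It produces one set, valid for all starting points, which carries almost all of the value, is closed along the paths, and is sparse with respect to a given measure.

\begin{proposition}\label{lusin}
Suppose that $v$ is finite. Let $\beta\in\,]0,1[$ and let $\mu$ be a finite measure on $\sE$. There is a nearly Borel set $F\subset\{g\ge\beta v\}$ such that:
\begin{enumerate}
\item[(i)] $\bar R_r(g\one_F)\ge\beta v$ everywhere;
\item[(ii)] under each $P_x$, a.s.\ for all $t$, if the visits to $F$ accumulate at $t+$ then $X_t\in F$;
\item[(iii)] $\mu$-almost no point $x$ is regular for $F\setminus\{x\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} We may assume $\mu(\sE)\le1$. By \cite[Section 13]{Ke}, $\sE$ has a finer zero-dimensional Polish topology, with the same Borel sets, in which $g$ is continuous and $\{g>0\}$ is clopen. Let $d$ be a complete metric for it. In this proof, clopen sets and diameters refer to $d$. Put $\lambda=r+1$ and $R=R_\lambda$. Choose $\beta_n\in\,]0,1[$ with $\prod_{n\ge0}\beta_n\ge\beta$.

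We build countable clopen partitions $\Q_n$ of $\{g>0\}$ and decreasing nearly Borel sets $A_n$. The partition $\Q_0$ has a single cell, and
\[
A_0:=\{g>0\}\cap\{\beta R_rg\le g\}=\{g>0\}\cap\{g\ge\beta v\}.
\]
To obtain $\Q_{n+1}$, cut each $Q\in\Q_n$ into numbered clopen children $Q_1,Q_2,\dots$ as follows.
\begin{itemize}
\item If $n$ is even, the children have diameter at most $2^{-n}$, and $\inf g\ge\sqrt{\beta_{n+1}}\,\sup g$ on each of them.
\item If $n$ is odd, $Q_1=Q\cap C_n$ and $Q_2=Q\setminus C_n$. The clopen set $C_n$ is chosen in Step 4, in terms of $A_n$ and $\Q_n$.
\end{itemize}
Inside each $Q\in\Q_n$ we apply the sieve. By induction on $k$, let
\begin{equation}\label{def-sieve}
u_{Q_k}:=R\big(g\one_{A_{n+1}\cap(Q_1\cup\dots\cup Q_{k-1})}\big),\qquad
A_{n+1}\cap Q_k:=A_n\cap Q_k\cap\{u_{Q_k}\le\beta_ng\}.
\end{equation}
Finally let $F=\bigcap_nA_n$. Within a given cell of $\Q_n$, the set $A_n$ is defined by finitely many inequalities $u\le cg$, where each $u$ is finite and $\lambda$-excessive and each $c$ is a constant.

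\medskip
\emph{Step 2: proof of (i).} Fix $x\in A_0$. Starting from $S_0=0$, we construct nondecreasing predictable times $S_n$ with $Z_{S_n}\in A_n$ on $\{S_n<\infty\}$. Where $Z_{S_n}\in A_{n+1}$, let $S_{n+1}=S_n$. Where $Z_{S_n}\in Q_k\setminus A_{n+1}$, with $Q\in\Q_n$, we have $u_{Q_k}(Z_{S_n})>\beta_ng(Z_{S_n})$. On that event, Lemma \ref{dpp} and pasting give a predictable $S_{n+1}>S_n$ such that
\[
E_x[e^{-\lambda S_{n+1}}g(Z_{S_{n+1}})\,|\,\F_{S_n}]\ge\beta_ne^{-\lambda S_n}g(Z_{S_n}),
\]
and $Z_{S_{n+1}}\in A_{n+1}\cap(Q_1\cup\dots\cup Q_{k-1})$ unless $S_{n+1}=\infty$.

The limit $S=\lim S_n$ is predictable. On $\{S<\infty\}$, the points $Z_{S_m}$ with $m\ge n$ lie in one cell of $\Q_n$. So they form a $d$-Cauchy sequence. Its limit is $Z_S$, because $Z$ is left continuous in the original, coarser topology. Hence $Z_S$ lies in the same cells, and $g(Z_{S_m})\to g(Z_S)$. By the second relation in \eqref{limits}, the inequalities defining $A_n$ pass to the limit. Thus $Z_S\in F$.

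If $x$ is in the $k$-th cell of $\Q_1$, all the $Z_{S_m}$ lie in the first $k$ cells, where $g$ is bounded. Since $\lambda>0$, bounded convergence gives
\[
E_x[e^{-\lambda S}(g\one_F)(Z_S)]=\lim_nE_x[e^{-\lambda S_n}g(Z_{S_n})]\ge\beta g(x).
\]
So $\bar R_r(g\one_F)\ge\beta g\one_{A_0}$. By the supermartingale property in Lemma \ref{dpp}, $\bar R_r(g\one_F)\ge\beta\bar R_r(g\one_{A_0})$. The proof of Lemma \ref{maing} shows that $\bar R_r(g\one_{A_0})=v$.

\medskip
\emph{Step 3: proof of (ii).} Fix a path along which \eqref{zero}, \eqref{limits} and the last identity of Lemma \ref{dpp} hold for the countably many functions used here. Fix $t\ge0$.

We claim that, for each $Q\in\Q_n$, only finitely many of the sets $A_{n+1}\cap Q_k$ are visited in some interval $]t,t+\delta[$. Otherwise there are $s_j\downarrow t$ and $k_j\to\infty$ with $Z_{s_j}\in A_{n+1}\cap Q_{k_j}$. Let $f=g\one_{A_{n+1}\cap Q}$, so that $u_{Q_k}\uparrow Rf$. For fixed $k$ and large $j$, \eqref{def-sieve} gives
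\[
u_{Q_k}(Z_{s_j})\le\beta_nf(Z_{s_j})\le\beta_n\bar R_\lambda f(Z_{s_j}).
\]
Letting $j\to\infty$, we get $u_{Q_k}(X_t)\le\beta_nRf(X_t)$. Letting $k\to\infty$, we get $Rf(X_t)=0$. By \eqref{zero}, $f(Z_s)=0$ for all $s>t$, which contradicts $f(Z_{s_j})>0$. This proves the claim.

By induction on $n$, the visits to $A_n$ just after $t$ fall in finitely many cells of $\Q_n$. Now let $s_j\downarrow t$ strictly, with $Z_{s_j}\in F$. The sequence $(Z_{s_j})$ is then totally bounded for $d$, and it converges to $X_t$ in the original topology. So it converges to $X_t$ for $d$. Consequently $g(X_t)>0$, $g(Z_{s_j})\to g(X_t)$, and for each $n$ the points $Z_{s_j}$ eventually lie in the cell of $\Q_n$ that contains $X_t$. By the first relation in \eqref{limits}, $X_t\in A_n$ for every $n$.

\medskip
\emph{Step 4: choice of $C_n$ and proof of (iii).} Let $n$ be odd, and let $Q(x)$ be the cell of $\Q_n$ containing $x$. Let $G_n$ be the set of $x\in A_n$ that are regular for $(A_n\cap Q(x))\setminus\{x\}$. We choose $C_n$ so that
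\begin{equation}\label{small}
\mu(G_n\cap A_{n+1})\le2^{-n}.
\end{equation}
Under $P_\mu$ we may replace $A_n$ by a Borel set, so the events below are universally measurable.

Fix $\delta,\eta>0$ with $e^{-\lambda\delta}(1-\eta)>\sqrt{\beta_n}$. For a clopen set $C$, let $\pi_C(x)$ be the $P_x$-probability that $A_n\cap Q(x)\cap C$ is not visited during $]0,\delta]$. Take a countable clopen partition of $\sE$ into pieces of diameter at most $1/m$. Let $C$ be a random union of these pieces, each selected independently with probability $p=2^{-n-1}$.

For $x\in G_n$, the set of points of $A_n\cap Q(x)$ visited during $]0,\delta]$ is $P_x$-a.s.\ infinite, since it contains points other than $x$ that converge to $x$. The number $N_m$ of pieces that it meets therefore tends to infinity with $m$. The mean of $\pi_C(x)$ is $E_x[(1-p)^{N_m}]$, which tends to $0$. The mean of $\mu(C)$ is at most $p$. So for large $m$ some realization $C_n$ satisfies
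\[
\mu(C_n)+\mu\{x\in G_n:\ \pi_{C_n}(x)>\eta\}\le2^{-n}.
\]
Let $x\in G_n\setminus C_n$ with $\pi_{C_n}(x)\le\eta$, and put $Q=Q(x)$. Since $u_{Q_1}=0$, all of $A_n\cap Q_1$ is kept in \eqref{def-sieve}. The predictable section theorem then gives
\[
u_{Q_2}(x)\ge e^{-\lambda\delta}(1-\eta)\inf_Qg>\beta_ng(x).
\]
So $x\notin A_{n+1}$, and \eqref{small} follows.

Finally, let $x$ be regular for $F\setminus\{x\}$. By Step 3 with $t=0$, we have $x\in F$, and the points of $F$ visited at small times converge to $x$ for $d$. Hence $x\in G_n\cap A_{n+1}$ for every odd $n$. Now (iii) follows from \eqref{small}.
\end{proof}

\section{Traps and a criterion for Markovian regions}

\begin{definition}
A nearly Borel set $\Gamma\subset\sE$ is a \emph{predictable region} if
\[
D_\Gamma:=\inf\{t\ge0:\ Z_t\in\Gamma\}
\]
is predictable under every $P_x$. It is \emph{$\alpha$-optimal} if $E_x[e^{-rD_\Gamma}g(X_{D_\Gamma})]\ge\alpha v(x)$ for every $x\in\sE$.
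\end{definition}

\begin{definition}
A Borel set $B$ is a \emph{trap} if every $x\in B$ is regular for $\{x\}$ and is not regular for $B\setminus\{x\}$.
\end{definition}

We say that $X$ \emph{never jumps into} a set $N$ if, under every $P_x$, there is a.s.\ no $t$ with $X_{t-}\ne X_t$ and $X_t\in N$. Our domination hypothesis is the following.

\medskip
\noindent\textbf{(D)} There is a finite measure $\mu$ on $\sE$ such that $X$ never jumps into a $\mu$-null Borel set.
\medskip

It holds, for instance, when the jump kernel has a density with respect to a fixed $\sigma$-finite measure. It puts no condition on the motion between jumps.

We first provide a trap with a local time. We use the representation theorem for potentials \cite[Ch.~XV]{DM}, \cite[Ch.~IV]{Sh}: for every bounded $1$-excessive function $u$ there is a predictable additive functional $A$ such that $u(x)=E_x\int_{]0,\infty[}e^{-t}dA_t$ for all $x$.

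\begin{lemma}\label{localtime}
Let $B$ be a trap. There is a continuous additive functional $L$, with $dL$ carried by $\{Z\in B\}$, such that for every $x\in B$ we have $L_t>0$ for all $t>0$, $P_x$-a.s.
\end{lemma}

\begin{proof}
Let $A$ represent $u=R_1\one_B$. Then $e^{-t}u(X_t)+\int_{]0,t]}e^{-s}dA_s$ is a uniformly integrable martingale. We have $u\le1$, and $u=1$ on $B$ by the section theorem. At a predictable time $S$,
\[
\Delta A_S=u(X)_{S-}-u(Z_S)\le1-u(Z_S).
\]
Hence $L_t=\int_0^t\one_B(Z_s)\,dA_s$ is continuous.

Let $T_q=\inf\{t>q:Z_t\in B\}$. By Lemma \ref{dpp} and $\one_B\le u$, we have $E_x[e^{-q}u(X_q)]\le E_x[e^{-T_q}u(X_{T_q})]$. So $dA$ does not charge $]q,T_q]$. Taking all rational $q$, we see that $dA$ is carried by the times at which visits to $B$ accumulate from the left.

Now let $x\in B$, and let $T'>0$ be the first time that $B\setminus\{x\}$ is visited. By left continuity of $Z$, we get $A=L$ on $[0,T']$. The time $\rho=T'\wedge\inf\{t:L_t>0\}$ satisfies $A_\rho=0$. Therefore $1=u(x)=E_x[e^{-\rho}u(X_\rho)]$, which forces $\rho=0$.
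\end{proof}

\begin{theorem}\label{thm-markov}
Assume (D). Let $g\ge0$ be Borel and $r\ge0$, with $v$ finite, and let $\alpha\in\,]0,1[$. There are a predictable region $\Gamma$, a continuous additive functional $L$, and a Borel function $c\ge0$ vanishing outside a trap, with the following property. Put
\[
K_t:=\int_0^tc(Z_s)\,dL_s,\qquad\tau_a:=D_\Gamma\wedge\inf\{t:K_t\ge a\},\quad a>0 .
\]
Then every $\tau_a$ is predictable under every $P_x$, and
\[
J(x):=\int_0^\infty e^{-a}E_x[e^{-r\tau_a}g(X_{\tau_a})]\,da\ \ge\ \alpha v(x)\qquad\text{for all }x\in\sE.
\]
If $X$ never jumps into a trap, one can take $c=0$, so that $\Gamma$ is $\alpha$-optimal.
\end{theorem}

The level $a$ is drawn from an exponential law, so this rule is stationary: it stops on $\Gamma$, and elsewhere it stops at rate $dK$.

\begin{proof}
Take $F$ from Proposition \ref{lusin}, with $\beta=\alpha^{1/3}$ and the measure $\mu$ of (D). By (ii), $F^r\subset F$. By (iii), there is a Borel set $B\subset F^r$ with $\mu(F^r\setminus B)=0$ such that no $x\in B$ is regular for $F\setminus\{x\}$. Then $B$ is a trap. Let $L$ be given by Lemma \ref{localtime}.

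For $x\in B$, let $T_x>0$ be the first time that $F\setminus\{x\}$ is visited. The times $\zeta_b=\inf\{t:L_t\ge b\}$ decrease to $0$ as $b\downarrow0$, $P_x$-a.s. So there is a least positive integer $c(x)$ with
\begin{equation}\label{rate}
\int_0^\infty e^{-a}E_x\big[e^{-r\zeta_{a/c(x)}};\ \zeta_{a/c(x)}<T_x\big]\,da\ge\beta .
\end{equation}
The function $c$ is universally measurable, hence Borel on a Borel set $B'\subset B$ with $\mu(B\setminus B')=0$. If $X$ never jumps into a trap, take $B'=\emptyset$ instead. In both cases,
\begin{equation}\label{nojump}
X\text{ never jumps into }F^r\setminus B'.
\end{equation}
Set $c=0$ outside $B'$, and $\Gamma=F\setminus B'$.

\emph{Predictability.} The process $K$ is adapted and left continuous, with values in $[0,\infty]$. Let $\rho$ be $D_\Gamma$ or $\tau_a$. It is the début of the predictable set $\{Z\in\Gamma\}$, or of $\{Z\in\Gamma\}\cup\{K\ge a\}$. Consider the event that $\rho$ is finite and does not belong to this set. There, either the visits to $\Gamma$ accumulate at $\rho+$, or $K_\rho<K_{\rho+}$. In the second case $c(Z)$ is unbounded just after $\rho$, so infinitely many points of $B'$ are visited in every right neighbourhood of $\rho$. Both cases imply $X_\rho\in F^r$, and neither can occur when $X_\rho\in B'$. By \eqref{nojump}, $Z_\rho=X_\rho\in\Gamma$, a contradiction. So the event is null, and $\rho$ is predictable by Theorem \ref{recall}.

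\emph{Reward from a point of $F$.} On $\Gamma$ we have $J=g$. Let $x\in B'$. Before $T_x$, the measure $dL$ is carried by $\{Z=x\}$ and $K=c(x)L$. On the event in \eqref{rate} we therefore have $\tau_a=\zeta_{a/c(x)}$, and $Z_{\tau_a}=x$ by left continuity. Hence $J\ge\beta g$ on $F$.

\emph{Reward from any point.} Let $D=\inf\{t\ge0:Z_t\in F\}$. The restriction of $D$ to $\{Z_D\in F\}$ has the predictable graph $[0,D]\cap\{Z\in F\}$, so $X_D=Z_D$ on that event. On the rest of $\{D<\infty\}$ we have $X_D\in F^r$, so $D$ is a jump time and $X_D\in B'$ by \eqref{nojump}. In both cases $X_D\in F$, and $X_D\in\Gamma$ if and only if $Z_D\in\Gamma$. Since $K_D=0$, it follows that $\tau_a=D+\tau_a\circ\vartheta_D$. Thus
\[
J(x)=E_x[e^{-rD}J(X_D)]\ge\beta E_x[e^{-rD}g(X_D)]\ge\beta^2E_x[e^{-rD}v(X_D)].
\]
A predictable time $\tau$ satisfies $\tau\ge D$ on $\{X_\tau\in F\}$. By Lemma \ref{dpp} at the stopping time $D$, the last expectation is therefore at least $\bar R_r(g\one_F)(x)$. By (i), this is at least $\beta v(x)$.
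\end{proof}

We can now decide when the randomization may be dropped.

\begin{theorem}\label{thm-criterion}
Let $X$ be a Hunt process satisfying (D). The following assertions are equivalent.
\begin{enumerate}
\item For every $r\ge0$, every Borel $g\ge0$ with finite value function, and every $\alpha\in\,]0,1[$, there is an $\alpha$-optimal predictable region.
\item There is $\alpha>0$ such that, for every $r>0$ and every compact set $H$, the reward $\one_H$ has an $\alpha$-optimal predictable region.
\item $X$ never jumps into a trap.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm-markov} gives $3\Rightarrow1$, and $1\Rightarrow2$ is clear. Suppose that 3 fails, and fix $\alpha>0$. There are a trap $B$, a point $x_0$ and a stopping time $\sigma$ such that, with positive $P_{x_0}$-probability, $\sigma$ is a jump time and $X_\sigma\in B$. For $x\in B$, let $T_x>0$ be the first time that $B\setminus\{x\}$ is visited. Then $E_x[e^{-rT_x}]\to0$ as $r\to\infty$. By inner regularity we can choose $r$ and a compact set $H\subset B$, of small diameter, such that
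\[
E_x[e^{-rT_x}]<\alpha\ \text{ for }x\in H,\qquad P_{x_0}(\sigma<\infty,\ X_{\sigma-}\notin H,\ X_\sigma\in H)>0 .
\]
Suppose that $\Gamma$ is an $\alpha$-optimal predictable region for $g=\one_H$. Write $D=D_\Gamma$ and $\Gamma^*=\{y:P_y(D=0)=1\}$. Since $D$ is predictable, $X_D=Z_D$. Hence $D\circ\vartheta_D=0$, and $X_D\in\Gamma^*$ a.s.\ on $\{D<\infty\}$.

Let $x\in H$. Then $v(x)=1$, while stopping in $H\setminus\{x\}$ earns less than $\alpha$. So $P_x(D<\infty,\ X_D=x)>0$, and $x\in\Gamma^*$. Thus $x\in\Gamma$ or $x\in\Gamma^r$. As $x$ is regular for itself, we conclude that $H\subset\Gamma^r$. On the other hand, if $y\in\Gamma^*\setminus H$, then $\alpha v(y)\le g(y)=0$. By the section theorem, $H$ is never visited from such a point $y$.

Since $H$ is closed, there is a rational $q$ for which the event
\[
G=\{q<\sigma<\infty,\ X_{\sigma-}\notin H,\ X_\sigma\in H,\ X_t\notin H\text{ for all }t\in[q,\sigma[\,\}
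\]
has positive $P_{x_0}$-probability. Let $D'=q+D\circ\vartheta_q$. On $G$ we have $D'\le\sigma$, because $X_\sigma\in\Gamma^r$. By the Markov property at $q$, $X$ does not jump at $D'$ when $D'>q$. So $D'<\sigma$, and $X_{D'}\in\Gamma^*\setminus H$ on $G$. Then $H$ is never visited after $D'$. But $X_\sigma$ lies in $H$ and is regular for itself. This contradiction shows that 2 fails.
\end{proof}

Recall that $X$ has a \emph{reference measure} if there is a probability $m$ such that all the measures $\int_0^\infty e^{-t}P_x(X_t\in\cdot)\,dt$ are absolutely continuous with respect to $m$.

\begin{corollary}\label{cor-ref}
Suppose that $X$ has a reference measure. Then (D) holds, and the assertions of Theorem \ref{thm-criterion} are equivalent to the following one: for each point $y$ regular for itself, $X$ never jumps into $\{y\}$.
\end{corollary}

\begin{proof}
Let $(\sigma_k)$ be stopping times that exhaust the jumps of $X$. For a law $\nu$, put
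\begin{equation}\label{landing}
\mu_\nu:=\sum_k2^{-k}P_\nu(\sigma_k<\infty,\ X_{\sigma_k}\in\cdot).
\end{equation}
An excessive function that vanishes $m$-a.e.\ vanishes everywhere. The probability of ever jumping into a given Borel set is excessive, so (D) holds with $\mu=\mu_m$.

A point regular for itself is a trap, so it remains to show that every trap $B$ is countable. Let $y\in B$. The probability of visiting $y$ at a positive time is a nonzero excessive function. Hence, with positive $P_m$-probability, $y$ is visited at a predictable time. The process then returns to $y$ before visiting another point of $B$. So $y$ is an atom of the $P_m$-law of $Z_{T_q}$ or of $X_{T_q}$ for some rational $q$, where $T_q=\inf\{t>q:Z_t\in B\}$. These laws have countably many atoms in all.
\end{proof}

\begin{remark}
Predictable regions suffice for every Lévy process with an absolutely continuous resolvent, because by the compensation formula its landing laws have no atoms. They fail for every Hunt Markov chain on a discrete space that has jumps. For Brownian motion in $\R^d$ reset to $0$ at Poisson times, (D) holds with $\mu=\delta_0$, and the origin is regular for itself only when $d=1$. So they suffice exactly when $d\ge2$.
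\end{remark}

For a fixed initial law, access to a clock removes the need for any hypothesis on the jumps.

\begin{corollary}\label{cor-clock}
Let $X$ be any Hunt process as above, and let $g(t,x)\ge0$ be a Borel reward with finite value function for the space-time process. Let $\nu$ be an initial law and $\alpha\in\,]0,1[$. There is a nearly Borel set $\Gamma\subset\R_+\times\sE$ such that, from $\nu$-almost every starting point, $D_\Gamma$ is predictable and earns at least $\alpha$ times the value.
\end{corollary}

\begin{proof}
Apply the proof of Theorem \ref{thm-markov} to the space-time process, with $\mu=\mu_\nu$ as in \eqref{landing}. No state is regular for itself, so $B$ is empty and $\mu_\nu(F^r)=0$. For a given starting point, (D) was used only to exclude jumps into $F^r$. These are excluded from $\nu$-almost every starting point.
\end{proof}

The last result shows that ``almost every'' cannot be replaced by ``every'' in Corollary \ref{cor-clock}. It also shows that (D) cannot be removed from Theorem \ref{thm-criterion}.

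\begin{proposition}\label{counter}
There are a Feller process whose state includes time, and which therefore has no nonempty trap, and a closed set $H$ with the following property. For $g=\one_H$, $r=0$ and every nearly Borel set $\Gamma$, some starting point $x$ satisfies
\[
v(x)>0\qquad\text{and}\qquad E_x[g(Z_{D_\Gamma})]=0 .
\]
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the set of nondecreasing functions $\gamma:\R_+\to[0,1]$ with $|\gamma(t)-\gamma(s)|\le|t-s|^{1/3}$. It is compact for locally uniform convergence. Let $\sE=\R_+\times(\R\sqcup\mathcal G)$, the first coordinate being time. On $\R$, the second coordinate is a Brownian motion. From $(s,\gamma)$ it stays at $\gamma$ until a time $\sigma$ with $P(\sigma>t)=e^{-(\gamma(t)-\gamma(s))}$, and then jumps to $0\in\R$. The law of $\sigma$ depends continuously on $(s,\gamma)$ and has no finite atom, so the process is Feller.

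Let $H=\R_+\times\{0\}$. Brownian hitting times are predictable, so $v=1$ on $\R_+\times\R$. Stopping at the first zero after $\sigma+1$ shows that $v(0,\gamma)>0$ whenever $\gamma$ is not constant.

Suppose that $\Gamma$ earns a positive reward from every point where $v>0$. Then its trace on $\R_+\times\R$ has the form $C\times\{0\}$, and Brownian motion started at $1$ has a zero in $C$ with positive probability. By the section theorem and inner regularity, the same is true of a compact set $C'\subset C$. The Brownian zero set is the closed range of a stable subordinator of index $1/2$, so $C'$ is not polar for this subordinator.

The points of $C'$ that are not regular for $C'$ form a semipolar set \cite[Ch.~II]{BG}, and semipolar sets of this subordinator are polar \cite{Ka}. So the Borel set $C''$ of regular points of $C'$ is not polar. An interval of length $\varepsilon$ at a fixed distance from the starting point is hit with probability $O(\varepsilon^{1/2})$. Hence $C''$ has Hausdorff dimension at least $1/2$. By Frostman's lemma, there is a nonconstant $\gamma\in\mathcal G$ with $d\gamma$ carried by $C''$.

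Start from $(0,\gamma)$. On $\{\sigma<\infty\}$ we have $\sigma\in C''$, so the landing point is regular for $\Gamma$. Thus $D_\Gamma\le\sigma$ a.s. Up to and including time $\sigma$, the process $Z$ lies in $\R_+\times\mathcal G$, where $g=0$. So $\Gamma$ earns nothing from $(0,\gamma)$, a contradiction.
\end{proof}

\begin{remark}
We do not know whether stationary randomized rules remain sufficient, for all Borel rewards and all starting points, when (D) fails.
\end{remark}

\end{document}
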